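# Near-Optimal Sensor Scheduling for the Probability of Missed Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the intrusion detection game of Bhargav, Sundaram and Ghasemi, a defender orients imperfect sensors and an intruder picks a path through a graph. Existing algorithms for this game replace the probability of missed detection by its logarithm, which changes the optimal mixed strategies. We treat the probability itself and let the intruder use every path of the graph. For planar environments and sensors of bounded range and overlap, we compute an $\epsilon$-Nash equilibrium deterministically in time $f(\epsilon)\,n^{O(1)}$. The defender's strategy is uniform over $\mathrm{poly}(1/\epsilon)$ joint orientations, however many sensors and paths there are. This holds even though the defender's best response is NP-hard to approximate on the same instances. We then extend the approximation scheme to orientation costs and to every class of layouts that excludes a fixed minor. Among minor-closed classes, no further extension is possible unless P = NP. Finally, for unrestricted layouts, we bound the loss caused by the logarithm and show that improving this bound is NP-hard.

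**Keywords:** Sensor Scheduling, Security Games, Approximation Schemes, Planar Graphs, Sparse Equilibria

## 1 Introduction

A network of steerable cameras has to randomize, because an intruder who knows where the cameras point can walk around them. Bhargav, Sundaram and Ghasemi [1] model this as a zero-sum game whose stated goal is to minimize the probability of missed detection. That probability is a product over sensors. They pass to its logarithm, and the resulting additive payoff lets each sensor run its own multiplicative weights update.

For mixed strategies, the logarithm changes the problem. Take two parallel routes and two sensors, each able to watch either route with detection probability $0.8$.

- Assigning one sensor to each route misses the intruder with probability $0.2$.
- Aiming the sensors independently at random misses with probability $0.36$.
- Aiming both at the same random route misses with probability $0.52$.

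All three strategies are exactly optimal in the logarithmic game. That game depends only on marginals, so it cannot say how sensors should be coordinated.

We ask whether the original objective can be optimized efficiently. Both players then have exponentially many strategies, and the payoff does not separate. We show that for maps of the kind simulated in [1], the optimum can still be approached to any fixed accuracy in polynomial time.

### 1.1 Related Work

**Security Games:** The algorithms of [1] and its sequel [2] use the logarithmic payoff and an explicit list of paths. Washburn and Wood [3] solve the game with one inspector by network flows, and Jain et al. [4] treat several checkpoints by a double oracle method. Černý et al. [5] show that layered graph games are tractable with additive payoffs and NP-hard with all-or-nothing payoffs. The closest recent model is that of Lin et al. [6], who keep the multiplicative miss probability. They prove that both best responses are NP-hard and develop a restricted-game method without an approximation guarantee. To our knowledge, no approximation scheme was known for the game studied here.

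**Solving Large Games:** Against an explicit list of attacks, approximate best responses yield approximate equilibria [7, 8]. For submodular detection objectives this gives the ratio $1-1/e$ [7]. Barman, Fawzi and Fermé [9] determine the tight ratios for concave coverage, and our Proposition 10 and Theorem 11(a) are game versions of such bounds. The sampling argument of Althöfer [10] and Lipton and Young [11] gives near-optimal strategies with support logarithmic in the number of opposing strategies. We use that argument, but our support bound does not grow with the instance.

**Decompositions of Sparse Graphs:** We use Baker's shifting idea [12] in the tree-depth form of Dvořák and Sereni [13], together with the decompositions of [14, 15]. The merging step in Section 4 follows the reduction of bounded tree-depth graphs to bounded size in [16] and its weighted analogue for constraint satisfaction in [17]. These tools do not apply to the game directly. A path can involve arbitrarily many sensors, and even short paths can couple the sensors densely.

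### 1.2 Contributions

Our main result is Theorem 7, an approximation scheme for planar environments whose output has size-independent support. It rests on three observations:

1. A small random perturbation of the sensors makes long paths harmless.
2. A part of the map with two doors and its own sensors can be replaced by a single number.
3. Parts with the same two doors can share their randomness.

Theorem 9 extends the approximation scheme to orientation costs and excluded minors. Section 5 gives a tight guarantee for general layouts and shows that three natural strengthenings of Theorem 7 are NP-hard.

## 2 Problem Formulation

The environment is a connected undirected graph $G=(N,E)$ with a source $S$ and a terminal $T$. Sensor $s_q$ in orientation $k$ covers a *footprint* $F_{qk}\subseteq N$. Its *range* is the union of its footprints, which we assume is nonempty. The defender picks a joint orientation $i=(i_q)_q$. The intruder simultaneously picks a path from the set $J$ of **all** simple $S$–$T$ paths.

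**Assumption 1:** Sensor $s_q$ detects the intruder at each visited node that it covers with a rational probability $p_q\in[p_{\min},1]$, where $p_{\min}>0$. All these trials are independent.

The probability of missed detection along a path $j$ is therefore

$$M(i,j)=\prod_q (1-p_q)^{|F_{q,i_q}\cap j|}, \tag{1}$$

with $0^0=1$. We extend $M$ to mixed strategies by expectation and write

$$v(x)=\max_{j\in J}M(x,j),\qquad v^*=\min_x v(x).$$

Here $x$ ranges over all distributions on joint orientations, so the sensors may be correlated. A pair $(x,y)$ is an *$\epsilon$-Nash equilibrium* if $v(x)-\min_i M(i,y)\le\epsilon$, which implies $v(x)\le v^*+\epsilon$. The input size is $n$. As in [2], paths carry no cost. Orientation costs are added in Section 4.

**Definition 1 (Local instance).** An instance is *$b$-local* if it comes with a *host* graph $\Gamma$ containing $G$ as a subgraph and, for each sensor, a *territory* $R_q\subseteq V(\Gamma)$, such that:

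1. $R_q$ is connected in $\Gamma$, and $R_q\cap N$ is the range of $s_q$;
2. each territory has at most $b$ vertices, and each vertex lies in at most $b$ territories.

The instance is *planar* if $\Gamma$ is planar.

**Remark 2.** The extra vertices and edges of $\Gamma$ represent walls and mounts, and the intruder cannot use them. Consider a grid world of any size, with arbitrary obstacles, at most one camera per cell, and viewing distance $R$. Suppose a camera that can look across a free cell can also cover that cell. Let $\Gamma$ be the grid on all cells, with an extra vertex joined to the four cells at each corner point. Let each territory consist of the cells and corner points on the camera's sight lines. The instance is then planar and $O(R^2)$-local.

All proofs are in Appendix A.

## 3 Pocket Decomposition Algorithm

Fix $\epsilon\in(0,1)$ and put

$$\eta=\frac1{\lceil 4/\epsilon\rceil},\qquad A=\Big\lceil \frac{b\ln(1/\eta)}{\eta\, p_{\min}}\Big\rceil,\qquad K=8b^2A^2+1. \tag{2}$$

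We write $\mathrm{poly}$ for a quantity bounded by a fixed polynomial in $b/(\epsilon p_{\min})$.

**Blind regions.** A node is *blind* if it lies in no range. Contract each connected component of the subgraph of $G$ induced by the blind nodes, in both $G$ and $\Gamma$. This leaves the territories unchanged and replaces $\Gamma$ by a minor.

An old path projects to a walk, and that walk contains a path whose non-blind nodes all lie on the old path. A new path lifts to an old one with the same non-blind nodes. Hence $v(x)$ is unchanged for every $x$, and intruder strategies lift. If $S$ and $T$ merge, the game is trivial, so we assume they do not.

No two blind nodes are now adjacent in $G$. Consequently,

$$\text{a path with $\ell$ nodes meets the ranges of at least } \frac{\ell-1}{2b}\text{ sensors.} \tag{3}$$

**Perturbation.** Number the nodes of each range. Given numbers $\zeta_q\in\{1,\dots,b/\eta\}$, we *perturb* a joint orientation as follows. If the range of $s_q$ has a node numbered $\zeta_q$, the sensor turns to an orientation covering that node. Otherwise it stays as it is.

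**Lemma 3.** *Fix a joint orientation $i$ and any path $j$ of $G$. Let each $\zeta_q$ be uniform, and let $i'$ be the perturbed orientation.*

*(a) $\mathbb E\,M(i',j)\le M(i,j)+\eta$, whatever the dependence among the $\zeta_q$.*

*(b) If $j$ meets the ranges of $A$ sensors whose $\zeta_q$ are mutually independent, then $\mathbb E\,M(i',j)\le\eta$.*

Call a path in $J$ *short* if it has at most $K$ nodes, and *long* otherwise. The *head* of a long path consists of its first $K$ nodes. A short path is its own head.

**Deletion.** For $Z\subseteq V(\Gamma)$, a sensor is *cut* if its territory meets $Z$. Let $G_Z$ be $G$ with $Z$ and the ranges of all cut sensors removed. A path is *intact* if it lies in $G_Z$.

An *elimination forest* of a graph is a rooted forest on its vertices in which every edge of the graph joins an ancestor to a descendant. Its depth is the largest number of vertices on a root-to-leaf path.

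**Lemma 4.** *If $\Gamma$ is planar, one can compute in time $\mathrm{poly}\cdot n^{O(1)}$ a list of $\mathrm{poly}$ sets $Z$, each with an elimination forest of $\Gamma-Z$ of depth at most $h=\mathrm{poly}$, such that every head is intact for all but an $\eta$ fraction of the list.*

*If $\Gamma$ excludes a fixed minor, the same holds with each $\mathrm{poly}$ replaced by a function of $b$, $p_{\min}$, $\epsilon$ and that minor.*

**Pockets.** For the rest of this section, $\Gamma$ is planar. Fix a set $Z$ from the list with $S\notin Z$, and let $\Gamma_Z$ be the component of $\Gamma-Z$ containing $S$.

In an elimination forest, every connected vertex set has a member that is an ancestor of all the others. Remove this member and recurse on the remaining components. This gives an elimination tree of $\Gamma_Z$ of depth at most $h$ in which the vertex set $D_u$ of the subtree rooted at each $u$ is connected in $\Gamma_Z$. The neighbors of $D_u$ in $\Gamma_Z$ are ancestors of $u$. Unless $u$ is the root, they include the parent of $u$.

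We call $D_u$ a *pocket* if:

- it contains neither $S$ nor $T$;
- it has at most two neighbors in $\Gamma_Z$, called its *doors*;
- every uncut territory that meets $D_u$ is contained in $D_u$.

We also regard $V(\Gamma_Z)$ as the *top pocket*, with doors $S$ and $T$. Any two pockets are nested or disjoint. The *children* of a pocket are the maximal pockets strictly inside it, and its *core* is what remains after removing them. Every uncut territory in $\Gamma_Z$ lies within a single core, and we say that its sensor belongs to that core.

Working from the inside out, we define a *local game* for each pocket $C$, with value $v_C$.

- Its graph is the subgraph of $G_Z$ induced by the core and doors of $C$, together with virtual edges. Two of these nodes are joined by a virtual edge if they are the doors of a child $C'$ with $v_{C'}>0$. The weight of the edge is the largest such $v_{C'}$.
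- The defender orients the sensors of the core, and the intruder picks a simple path between the doors of $C$.
- The payoff is the *core factor*, meaning the product (1) over the core's sensors, multiplied by the weights of the virtual edges used.

Let $x_C$ be an optimal defender strategy. If $C$ has only one door or there is no such path, set $v_C=0$ and choose $x_C$ arbitrarily. Write $v_Z$ for the value of the top pocket.

**Lemma 5.** *(a) Every core has at most $m=((b^2+4)h)^h$ vertices, and hence at most $bm$ sensors.*

*(b) If the cores are oriented independently according to the strategies $x_C$, every intact path in $J$ is missed with probability at most $v_Z$.*

*(c) The optimal intruder strategies of the local games compose to a strategy $y_Z$ with $M(i,y_Z)\ge v_Z$ for every $i$.*

**Sharing randomness.** Independent play uses a number of random choices that grows with the map. To remove this growth, number the core vertices and doors of each pocket by distinct elements of $\{1,\dots,m+2\}$.

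The top pocket has the empty *address*. The address of a child is the address of its parent followed by the set of numbers of the child's doors. These doors do lie in the core or among the doors of the parent, by maximality of the child. The *label* of a sensor is the address of the pocket whose core contains it, together with the sensor's index in that core.

**Lemma 6.** *(a) The pockets met by an intact path in $J$ have distinct addresses.*

*(b) An intact head with $K$ nodes meets the ranges of $A$ sensors with distinct labels.*

We introduce one independent uniform *seed* for every possible address, taking values in $\{1,\dots,s\}$. We introduce another for every possible label, taking values in $\{1,\dots,b/\eta\}$. The algorithm uses two kinds of lists, and the proof of Theorem 7 shows that both exist with length $\mathrm{poly}$.

- **(L1)** For each pocket $C$, a list of $s$ orientations of its core. For every set of at most $K$ visited core nodes, the average core factor over the list is within $\eta/K$ of its mean under $x_C$.
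- **(L2)** One list $\Omega$ of seed vectors. For every product of at most $bK$ functions, each depending on two seeds and taking values in $[0,1]$, the average over $\Omega$ is within $\eta$ of the expectation.

> **Algorithm 1: Pocket Decomposition**
>
> **Data:** A planar $b$-local instance and an accuracy $\epsilon$.
> **Result:** Mixed strategies $x$ and $y$.
>
> 1. Contract the blind regions. Compute $\Omega$ and the sets $Z$ of Lemma 4.
> 2. For each $Z$ with $S\in Z$, set $v_Z=0$ and record $|\Omega|$ arbitrary joint orientations.
> 3. For each other $Z$:
>    - Solve the local games from the inside out, and compute the lists (L1).
>    - For each seed vector in $\Omega$, orient every core by the list entry that its address seed selects. Perturb each core sensor, using its label seed as $\zeta_q$. Orient all other sensors arbitrarily, and record the result.
> 4. Let $x$ be uniform on the recorded list. Let $y=y_Z$ for a set $Z$ maximizing $v_Z$, or any path if this maximum is zero.

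**Theorem 7.** *Under Assumption 1, on every planar $b$-local instance, Algorithm 1 returns an $\epsilon$-Nash equilibrium $(x,y)$ of the game (1). The strategy $x$ is uniform on a list of $\mathrm{poly}$ joint orientations. The algorithm is deterministic and runs in time $2^{2^{\mathrm{poly}}}\,n^{O(1)}$, where the exponent of $n$ is an absolute constant.*

**Remark 8.** The theorem also gives a $(1-\epsilon)$-approximation of the optimal detection probability. If $v^*<1$, every path meets some range. Aiming each sensor at a random node of its range then shows that $1-v^*\ge p_{\min}/b$. It therefore suffices to run the algorithm with accuracy $\epsilon p_{\min}/b$.

Executing the strategy requires very little coordination. Each sensor stores a table of $\mathrm{poly}$ orientations. The network then needs one secret random index of $O(\log(b/(\epsilon p_{\min})))$ bits per round, regardless of its size.

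## 4 Orientation Costs and Excluded Minors

Now let orientation $k$ of sensor $s_q$ have a rational cost $c^q_k$, as in [1]. Subtracting constants, we may assume that $\min_k c^q_k=0$ for each $q$. Let $c(x)$ be the expected total cost, and let $c_{\max}=\sum_q\max_k c^q_k$. The defender's problem becomes

$$\mathrm{OPT}=\min_x\,\{c(x)+v(x)\}.$$

Payoffs lie in $[0,1+c_{\max}]$. In the spirit of the normalization in [1], we measure error relative to this interval.

In a nonplanar host, many subtrees can have the same three neighbors, so Lemma 5(a) fails. We instead merge parts of the map that look alike, at the price of a worse dependence on $\epsilon$.

**Theorem 9.** *Fix a graph $H$. Under Assumption 1, for $b$-local instances whose host has no $H$ minor, a deterministic algorithm computes a strategy $x$ with*

$$c(x)+v(x)\le \mathrm{OPT}+\epsilon\,(1+c_{\max})$$

*in time $f_H(b,p_{\min},\epsilon)\,n^{O_H(1)}$. The strategy is an explicit distribution on joint orientations, followed by an independent perturbation of each sensor.*

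For example, this covers planar maps with any number of entrances and targets. Joining the entrances to a new blind source and the targets to a new blind terminal gives a host with no $K_7$ minor.

## 5 General Layouts and Limits of Approximation

We return to zero costs and drop locality. Assume that $p_q<1$, and let $w_{qkj}=-|F_{qk}\cap j|\ln(1-p_q)$. The logarithmic game of [1] asks for marginals $z_{qk}$ that maximize

$$\min_{j\in J}\sum_{q,k}z_{qk}w_{qkj}.$$

This is a linear program with shortest-path separation, so it can be solved to any precision in polynomial time.

**Proposition 10.** *Suppose all $w_{qkj}\le\bar w$, and let $\gamma=(1-e^{-\bar w})/\bar w$. If $x$ orients the sensors independently according to optimal marginals of the logarithmic game, then $v(x)\le (v^*)^\gamma$.*

**Theorem 11.** *Fix a rational $p\in(0,1)$ and let all $p_q=p$. Each of the following is NP-hard.*

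*(a) For any fixed integer $r\ge1$ and sufficiently small $\delta>0$, distinguishing $v^*\le(1-p)^r$ from $v^*\ge e^{-pr}-\delta$, even if every path meets every footprint at most once.*

*(b) Approximating $v^*$ within some additive constant on $16$-local instances with an unrestricted host.*

*(c) Approximating $\min_iM(i,y)$ within some additive constant, for an explicitly given $y$, on planar $2$-local instances.*

*(d) For any fixed $\delta>0$, approximating $v^*$ within a factor $2^{n^{1-\delta}}$ on planar $13$-local instances.*

**Remark 12.** In (a) we have $\bar w=-\ln(1-p)$, so $((1-p)^r)^\gamma=e^{-pr}$. The exponent in Proposition 10 is therefore optimal for general layouts, unless P = NP.

By (b) and Theorem 9, again assuming P ≠ NP, a minor-closed class of hosts admits an approximation scheme for every $b$ exactly when it omits some graph.

By (c), Theorem 7 cannot be obtained from a general best-response oracle. By (d), its additive error cannot be replaced by a relative error in the miss probability.

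## 6 Conclusions

On planar maps with local sensors, the probability of missed detection can be minimized to any fixed accuracy in polynomial time, against an intruder who may use any path. A list of joint orientations whose length does not depend on the map is enough. For unrestricted layouts, independent sampling from the logarithmic game gives the best worst-case exponent available in polynomial time, unless P = NP.

The dependence of our running times on $\epsilon$ is too large for direct use, and we do not treat travel costs or unknown detection probabilities. We leave open whether planar instances admit a running time polynomial in $1/\epsilon$. We also leave open whether they admit the guarantee $(v^*)^{1-\epsilon}$, which would be stronger when misses are very rare.

## Appendix A: Theoretical Proofs

### A.1 Lemma 3

*Proof.* (a) Let $\mu_q$ be the factor of $s_q$ in $M(i,j)$, and let $U$ be the set of sensors that are not turned. Then

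$$1-M(i',j)\ \ge\ 1-\prod_{q\in U}\mu_q\ \ge\ \sum_{q\in U}(1-\mu_q)\prod_{q'<q}\mu_{q'} .$$

The same sum taken over all sensors telescopes to $1-M(i,j)$. Each sensor lies in $U$ with probability at least $1-\eta$. Hence $\mathbb E[1-M(i',j)]\ge(1-\eta)(1-M(i,j))$.

(b) For each of the $A$ sensors, fix a node of $j$ in its range. The sensor is turned to that node with probability $\eta/b$, and its factor is then at most $1-p_{\min}$. By independence and (2), $\mathbb E\,M(i',j)\le(1-\eta p_{\min}/b)^A\le\eta$. ∎

### A.2 Lemma 4

*Proof.* We first recall an argument of [13], keeping track of the number of sets.

**Claim.** Let a chordal graph have clique number at most $t+1$, and let $a\ge2$ be an integer. There is a list of $a^t$ vertex sets such that each vertex lies in at most a $t/a$ fraction of them, and deleting any one of them leaves an elimination forest of depth at most $a^t$.

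We use induction on $t$. For $t=0$ there are no edges, and the empty set suffices. Otherwise, treat the components separately and take breadth-first layers $L_0,L_1,\dots$. Two facts hold.

1. The neighbors in $L_k$ of any component of $L_{k+1}\cup L_{k+2}\cup\cdots$ form a clique. Two nonadjacent neighbors would be joined by an induced path through that component and by another through the earlier layers. These paths would form a chordless cycle.
2. Each layer has clique number at most $t$. For $k\ge1$, adjacent vertices of $L_k$ have nested neighborhoods in $L_{k-1}$, since otherwise fact 1 gives a chordless 4-cycle. So every clique in $L_k$ has a common neighbor in $L_{k-1}$.

By fact 2, the induction hypothesis applies to each layer. For a residue $\rho$ modulo $a$ and an index $\sigma\le a^{t-1}$, delete all layers $L_k$ with $k\equiv\rho$, and delete the $\sigma$-th set of each remaining layer. Each vertex is deleted with frequency at most $1/a+(t-1)/a$.

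A remaining component spans fewer than $a$ layers. Its part in its first layer has an elimination forest of depth at most $a^{t-1}$. By fact 1, each component of the rest attaches to a clique of this part, and a clique lies on one root-to-leaf path. Hang the recursively built forest of that component below the deepest vertex of the clique. The total depth is at most $a^t$, which proves the claim.

**Planar hosts.** A head is intact whenever $Z$ avoids its nodes and all territories containing them. These are at most $Kb^2$ vertices, all within distance $r=K+b$ of $S$ in $\Gamma$. Put all vertices outside this ball into every $Z$.

By [14], every planar graph can be partitioned in polynomial time into shortest paths whose contraction gives a graph of treewidth at most $8$. Apply this to the subgraph induced by the ball. Each part has at most $2r+1$ vertices.

Complete the contracted graph to a chordal graph of clique number at most $9$, and apply the claim with $t=8$ and $a=8Kb^2/\eta$. Delete whole parts, and expand each remaining forest vertex into a chain on its part. This gives $a^8$ sets and depth at most $h=(2r+1)a^8$. A head fails to be intact with frequency at most $8Kb^2/a=\eta$.

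**Excluded minors.** By [15], for fixed $H$ and any $a\ge2$, the vertices of an $H$-minor-free graph can be partitioned in polynomial time into $a$ classes such that deleting any one class leaves treewidth at most $t=O_H(a)$. Take $a=2Kb^2/\eta$. For each class, delete it and apply the claim, with parameter $ta$, to a chordal completion of the remainder. Each vertex is deleted with frequency at most $2/a$, and the same union bound applies. ∎

### A.3 Lemma 5

*Proof.* (a) Fix a vertex $w$ of the elimination tree. We count its tree children $u$ for which $D_u$ is not a pocket. All neighbors of these sets lie on the path from the root to $w$, which has at most $h$ vertices.

- At most two of the sets contain $S$ or $T$.
- Suppose $k$ of the sets have three or more neighbors. Contracting each of them gives a simple bipartite planar graph with at most $k+h$ vertices and at least $3k$ edges. Hence $3k\le2(k+h)$, so $k\le2h$.
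- An uncut territory that meets $D_u$ without lying inside it is connected, so it contains a vertex of the root path. There are at most $bh$ such territories, and each meets at most $b$ of the sets.

Thus each core is a rooted tree with depth at most $h$ and at most $(b^2+4)h$ children per vertex. This gives the bound.

(b), (c) A *crossing* of a pocket $C$ is a simple path of $G_Z$ between its two doors with all interior nodes in $C$. Let $M_C$ be the product (1) over the uncut sensors whose territories lie in $C$. We prove two statements by induction from the inside out:

- Under independent play, every crossing has $\mathbb E\,M_C\le v_C$.
- If $v_C>0$, some distribution on crossings has $\mathbb E\,M_C\ge v_C$ against every orientation.

Suppose a crossing of $C$ meets a child $C'$. Both ends of the crossing lie outside $C'$, so it enters and leaves $C'$ through two distinct doors. Being simple, it does so exactly once, and it meets no other child with the same doors.

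Sensors inside $C'$ cover only nodes of $C'$, and core sensors cover only core nodes. Therefore

$$M_C=(\text{core factor})\cdot\prod_{C'\text{ met}}M_{C'} .$$

Under independent play these factors are independent, and $\mathbb E\,M_{C'}\le v_{C'}$ by induction. If some child met has $v_{C'}=0$, the first statement is immediate. Otherwise, replace each stretch through a child by the corresponding virtual edge, whose weight is at least $v_{C'}$. The result is a path of the local game, and $x_C$ holds its expected payoff to at most $v_C$.

For the second statement, draw a path from the optimal intruder strategy of the local game. Expand each virtual edge independently into a random crossing of a child attaining its weight. The children are disjoint, so the result is a crossing of $C$. For any fixed orientation, each expansion contributes at least the weight of its edge in expectation. Hence $\mathbb E\,M_C\ge v_C$.

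The crossings of the top pocket are the intact paths in $J$, and on these $M_C=M$. This proves (b), and it proves (c) when $v_Z>0$. If $v_Z=0$, any intruder strategy satisfies (c). ∎

### A.4 Lemma 6

*Proof.* Let $Q$ be a simple path of $G_Z$ from $S$ to a node $z$. Suppose $Q$ meets two distinct pockets with the same address. Their smallest common enclosing pocket has two distinct children $C'$ and $C''$ that contain them and have the same doors. If neither child contained $z$, then $Q$ would pass through both between the same two doors, which a simple path cannot do. Hence

$$\text{exactly one of } C',\,C'' \text{ contains } z. \tag{4}$$

Only the top pocket can contain $T$, so (a) follows.

For (b), say that a sensor is *met* if its range meets $Q$. Every met sensor is uncut. Let $\nu(q)$ be the number of pockets that contain both $R_q$ and $z$. By (4), distinct met sensors with the same label have different values of $\nu$.

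Let $B$ be the number of distinct labels among the met sensors, and suppose that $r\ge2$ met sensors share one label. These sensors lie in equally many pockets and have distinct values of $\nu$. So one of them lies in $r-1$ nested pockets

$$C_1\supsetneq C_2\supsetneq\dots\supsetneq C_{r-1},$$

none of which contains $z$.

The path $Q$ meets each $C_k$, so it passes through both doors of each. In particular, $Q\cap C_1$ is a path. For $k\ge2$, one door of $C_k$ is the tree parent of its root, and this door lies in $C_{k-1}\setminus C_k$. Counting these doors and one node of $C_{r-1}$, we see that $Q\cap C_1$ has at least $r-1$ nodes.

By (3), this subpath meets at least $(r-2)/(2b)$ sensors. Their territories all lie in $C_1$, so they have the same value of $\nu$ and hence distinct labels. It follows that $r\le 2bB+2$.

Thus $Q$ meets at most $B(2bB+2)\le4bB^2$ sensors. If $Q$ has $K$ nodes, then by (2) and (3) it meets at least $4bA^2$ sensors. Therefore $B\ge A$. ∎

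### A.5 Theorem 7

*Proof.* **The lists exist.** Note that $\log m=\mathrm{poly}$. List (L1) must approximate at most $(m+1)^K$ means of $[0,1]$-valued functions, each within $\eta/K$. By Hoeffding's inequality and a union bound, $s=O(K^3\eta^{-2}\log m)$ independent samples from $x_C$ succeed with positive probability. We take $s\ge b/\eta$.

An address has fewer than $h$ entries, each with at most $(m+2)^2$ possible values. So the number of seeds is at most

$$n_0=(bm+1)(m+2)^{2h},$$

and $\log n_0=\mathrm{poly}$.

In (L2), round the values of every factor to multiples of $\eta/(4bK)$. This changes the product by at most $\eta/4$ at every point. The number of rounded products is at most

$$\Big(n_0^2\,(4bK/\eta+1)^{s^2}\Big)^{bK}=2^{\mathrm{poly}}.$$

By Hoeffding's inequality again, some list of $\mathrm{poly}$ seed vectors approximates all their means within $\eta/2$. This list satisfies (L2). There are $\mathrm{poly}$ sets $Z$, so Algorithm 1 records $\mathrm{poly}$ joint orientations.

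**The guarantee.** Fix $Z$ and an intact head. The head meets at most $bK$ ranges. The orientation of each corresponding sensor depends only on its address seed and its label seed. So the miss probability along the head is a product of the form in (L2), and replacing $\Omega$ by independent seeds changes its mean by at most $\eta$.

Let $j$ be short and intact, and let the seeds be independent. By Lemma 6(a), the at most $K$ cores that $j$ meets use different address seeds. By (L1) and Lemma 5(b), the expected miss probability before perturbation is at most $v_Z+\eta$. By Lemma 3(a), it is at most $v_Z+2\eta$ afterwards. Its average over $\Omega$ is therefore at most $v_Z+3\eta$.

Now let $j$ be long, with an intact head. The miss probability along $j$ is at most that along its head. With independent seeds, the latter has mean at most $\eta$ by Lemmas 6(b) and 3(b). Its average over $\Omega$ is at most $2\eta$.

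Each head is intact for all but an $\eta$ fraction of the sets $Z$. Combining the two cases with Lemma 5(c) gives

$$v(x)\le\max_Zv_Z+4\eta\le\min_iM(i,y)+\epsilon .$$

**Running time.** Each sensor has at most $2^b$ distinct footprints. Each local game is therefore a matrix game with $2^{m^{O(1)}}$ rows and columns, which we solve exactly by linear programming. For each $Z$ there are at most $n$ pockets. Bit lengths grow by a factor of at most $2^{m^{O(1)}}$ at each of at most $h$ levels of nesting.

Both kinds of lists can be found by exhaustive search in time $2^{2^{\mathrm{poly}}}n^{O(1)}$. The strategy $y_Z$ uses at most $(m+2)^2$ children of any pocket. It therefore visits only $2^{\mathrm{poly}}$ nodes of the contracted graph, and it can be listed and lifted within the same time bound. Since $m=2^{\mathrm{poly}}$, the stated running time follows. ∎

### A.6 Theorem 9

*Proof.* Contract the blind regions and use the parameters (2). For each sensor, keep only the cheapest orientation for each footprint. By repeating orientations, assume that every sensor has exactly $d=2^b$ of them.

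Round each $p_q$ up to a multiple of $\eta/(bK)$. This does not increase OPT. A short path involves at most $bK$ trials, so its miss probability falls by at most $\eta$.

**Encoding as a tree.** Fix a set $Z$ from Lemma 4, and give each cut sensor an orientation of cost zero. Every uncut territory has a vertex that is an ancestor of all its other vertices. Insert a new vertex representing the sensor directly above that vertex. Add a common root. The resulting tree has depth at most $h'=(b+1)h+1$.

Mark each vertex of the tree as $S$, as $T$, as another node of $G_Z$, as a sensor with its rounded probability, or as none of these. For each node of $G_Z$, also record:

- the depths of the ancestors adjacent to it in $G_Z$;
- for each ancestor sensor, the orientations of that sensor that cover it.

The number of possible marks is bounded independently of $n$. The marked tree and its sensor costs determine a game, in which we take the maximum over an empty set of paths to be zero. This game allows only intact paths, so its optimum is at most OPT.

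**Merging.** Let $\delta=\eta/(dh')$, and process the tree from the leaves up. At each vertex, identify every child subtree with a fixed representative of its isomorphism class as a marked rooted tree.

Let $c\in\mathbb R^k_{\ge0}$ be the cost vector of a child subtree, indexed by its pairs of a sensor and an orientation. Replace $c$ by $\|c\|_1e$, where $e$ is $c/\|c\|_1$ with its entries rounded down to multiples of $\delta/k$. Take $e=0$ if $c=0$. This lowers the vector by at most $\delta\|c\|_1$ in $\ell_1$ norm.

Replace each group of child subtrees with the same isomorphism class and the same $e$ by a single copy, whose cost vector is the sum of theirs. By induction on height, the final tree has size bounded independently of $n$.

No step increases the optimum. This is clear for rounding down. For a merge, take any strategy of the old game. Let the single copy imitate a random member of its group, chosen independently with probability proportional to that member's $\|c\|_1$, or uniformly if all these norms vanish. The expected cost is unchanged, because all members have the same $e$. For each choice of member, a path of the new game corresponds to a path of the old game with the same miss probability. So the worst-case miss probability does not increase.

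**Lifting.** Solve the final game by linear programming, and give each original uncut sensor the orientation of its image. The full cost vector has $\ell_1$ norm at most $dc_{\max}$, and each level of the tree rounds away at most a $\delta$ fraction of it. Hence the true cost exceeds the cost in the final game by at most $\eta c_{\max}$.

The map to the final tree preserves depths, ancestors and marks. An intact path therefore maps to an $S$–$T$ walk, and each node has the same probability of non-detection as its image. This walk contains a simple $S$–$T$ path, which is missed with at least the same probability. Thus, with the rounded probabilities, every intact path has cost plus miss probability at most $\mathrm{OPT}+\eta c_{\max}$. The cost alone obeys the same bound.

Average over $Z$ and perturb the sensors independently. The perturbation adds at most $\eta c_{\max}$ to the expected cost. A short path gains at most $\eta$ from each of three sources: the rounding of the $p_q$, the sets $Z$ for which it is not intact, and Lemma 3(a). A long path is missed with probability at most $\eta$, by (3) and Lemma 3(b). Therefore

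$$c(x)+v(x)\le\mathrm{OPT}+2\eta c_{\max}+3\eta\le\mathrm{OPT}+\epsilon(1+c_{\max}).\qquad∎$$

### A.7 Proposition 10

*Proof.* Let $L$ be the optimum of the logarithmic game. By Jensen's inequality, the marginals $z^*$ of an optimal strategy for (1) satisfy $\exp(-\sum_{q,k} z^*_{qk}w_{qkj})\le v^*$ for every $j$. Hence $e^{-L}\le v^*$.

By convexity, $e^{-w}\le1-\gamma w$ on $[0,\bar w]$. For independent play with optimal marginals $z$, every path $j$ therefore satisfies

$$M(x,j)\le\prod_q\Big(1-\gamma\sum_kz_{qk}w_{qkj}\Big)\le e^{-\gamma L}\le(v^*)^\gamma.\qquad∎$$

### A.8 Theorem 11

*Proof.* Write $\lambda=1-p$.

**(a)** We use the following form of Feige's hardness theorem for coverage [18]. For every $\delta'>0$, given a set system and an integer $t$, it is NP-hard to distinguish two cases:

- some $t$ sets cover the ground set;
- for every $k\le t$, any $k$ sets leave at least a fraction $(1-1/t)^k-\delta'$ of it uncovered.

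We may assume that $t$ exceeds any given constant, since otherwise exhaustive search decides the problem.

Create a node for each element, adjacent to $S$ and $T$. Create $t$ sensors, each having the given sets as its footprints. In the first case, some orientation holds every path to at most $\lambda$.

In the second case, fix any orientation and let the intruder pick a uniform element. Its miss probability equals the probability that the element is uncovered when each of the $t$ chosen sets is kept independently with probability $p$. With $B\sim\mathrm{Bin}(t,p)$, this is at least

$$\mathbb E(1-1/t)^B-\delta'=(1-p/t)^t-\delta'.$$

Join $r$ copies in series, each with its own sensors, and let the intruder choose independently in each copy. Both bounds are raised to the power $r$. Taking $\delta'$ small and $t$ large gives the claim.

**(b)** For some $\beta>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every 3-coloring leaves at least a $\beta$ fraction of the edges monochromatic [19].

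Give each vertex a sensor whose orientations are the three colors. For each edge $uw$ and color $k$, create a separate $S$–$T$ route with two inner nodes. The first is covered when $u$ does not have color $k$, and the second when $w$ does not. Adding a host vertex adjacent to each range gives a 16-local instance.

Over the three routes of a properly colored edge, the average miss probability is $\tau=(2\lambda+\lambda^2)/3$. For a monochromatic edge it is $(1+2\lambda^2)/3=\tau+p^2/3$. A proper coloring with randomly permuted colors gives $v^*\le\tau$. In the other case, a uniform route gives $v^*\ge\tau+\beta p^2/3$.

**(c)** Take a Max-Cut instance and three blind nodes $S,U,T$. For each vertex $u$, add nodes $u_0,u_1$ adjacent to $S$ and $U$. For each edge $e$, add nodes $e_0,e_1$ adjacent to $U$ and $T$. Each pair has one sensor, which covers either of its two nodes. Joining each pair by a host edge gives a planar 2-local instance.

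Let $y$ pick a uniform edge $e=uw$ and then a uniform path among those through

$$(u_0,e_0),\quad(u_1,e_1),\quad(w_0,e_1),\quad(w_1,e_0).$$

The first two miss probabilities sum to $2\lambda$ if $i_u\ne i_e$, and to $2\lambda+p^2$ otherwise. The last two sum to $2\lambda$ if $i_w=i_e$, and to $2\lambda+p^2$ otherwise. Optimizing each $i_e$ gives

$$\min_iM(i,y)=\lambda+\frac{p^2}{4}(1-\kappa),$$

where $\kappa$ is the largest fraction of edges in a cut. We have $\kappa\ge1/2$, and $\kappa$ is NP-hard to approximate within some constant factor [20]. The claim follows.

**(d)** Monotone 1-in-3 satisfiability is NP-complete for formulas whose variable–clause incidence graph is cubic and planar [21].

Draw this graph with a small disc around each vertex. Join the discs in a tree pattern by thin disjoint bands running inside faces. The boundary of the union is a simple closed curve that crosses each edge exactly twice. Cut the curve open, call its ends $S$ and $T$, and place a blind node between each two consecutive crossings.

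Replace each crossing by two nodes, numbered $0$ and $1$, that subdivide the crossed edge. In $G$, join both to the preceding and following blind nodes on the curve. The subdivided incidence edges belong only to the host, which is planar.

Place a sensor at each variable and each clause. Its territory is that vertex together with the twelve nodes on its three edges, so the instance is 13-local. An orientation assigns a bit to each of the three edges. A variable assigns three equal bits, and a clause assigns exactly one $1$. At each crossing, the variable covers the node numbered by its own bit, and the clause covers the node opposite to its own bit.

If the two bits agree, each node of the crossing is covered once. If they disagree, one node is covered twice and the other is not covered. Let $R$ be the number of crossings. A satisfying assignment holds every path to $\lambda^R$. If there is none, every orientation has a disagreement, and a uniform path is missed with probability at least

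$$\lambda^R\cdot\frac{1+\lambda^2}{2\lambda}.$$

Joining $k$ copies in series preserves planarity and raises the ratio $(1+\lambda^2)/(2\lambda)>1$ to the power $k$. Taking $k$ to be a sufficiently large polynomial in the size of the formula gives the stated inapproximability factor. ∎
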